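# Oversmoothing in Markovian Graph Neural Networks Survives Nonlinear Updates at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that aggregate by averaging tend to lose the differences between node features as depth grows. For linear layers, Berlureau (2025) showed that each block of layers whose aggregation product has overlap $\varepsilon$ contributes a factor $1-\varepsilon$ to this collapse. We keep this hypothesis on the aggregators and allow arbitrary Lipschitz updates of arbitrary width. For nonexpansive updates on $n$ nodes, a block of $B$ layers removes a fraction $\Theta(\varepsilon/\min\{B,\log n\})$ of the feature diameter in the worst case. The classical coupling argument guarantees only $\varepsilon^2/n$. For any number of blocks and unrestricted $n$, we determine the worst-case contraction per block up to a constant factor. When the aggregation products have rank one, we find the exact rate, which is $\cos(\pi/2B)$ per layer. Locally averaged input-output Jacobians collapse at the rate guaranteed for the features.

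## 1 Introduction

Message-Passing Neural Networks (MPNNs) alternate an aggregation across nodes with a learned update at each node. In mean-aggregation and attention models, the aggregation is a stochastic matrix. Products of such matrices forget their starting point, which offers a natural explanation for *oversmoothing*, the loss of distinctions between nodes. It also bears on *oversquashing*, the weak sensitivity of outputs to individual inputs.

Berlureau (2025, Theorem 3.2) makes this precise for *Markovian-MPNNs*, whose layers are $X\mapsto P^{(k)}XW^{(k)}$. Suppose that the first $l$ layers contain $\alpha$ blocks whose aggregation products have overlap at least $\varepsilon$. Then

$$\|X_u^{(l)}-X_v^{(l)}\|_\infty\le(1-\varepsilon)^\alpha\,\|XW^{(1)}\cdots W^{(l)}\|_1 .$$

For bounded weight products, $\partial X_u^{(l)}/\partial X_v$ becomes independent of $u$ at the same rate. The hypothesis asks nothing of individual layers. However, the proof moves all weights past all aggregators before applying the inequality of Hajnal (1958), and a nonlinear update forbids this step.

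Nonlinear analyses use additional structure. Oono and Suzuki (2020) and Ed-dib and Aboussalah (2026) treat a fixed symmetric or reversible operator. The nonlinear bound in Keriven (2025) assumes that a single aggregation already contracts. Wu et al. (2023) cover attention with sector-bounded activations, through a uniform lower bound on the edge weights and with a non-explicit rate. The explicit rates of Wu et al. (2024) also depend on the smallest edge weight. Lu et al. (2007) combine Hajnal's coefficient with nonlinear maps, but only near a synchronized state. Finally, Biccari et al. (2026) and Rola (2026) study the overlap of products of attention matrices, leaving the nonlinear updates outside their bounds.

In this work, we determine what overlap alone implies for a nonlinear network. The table gives the fraction of the feature diameter that one block is guaranteed to remove.

| Nonexpansive updates | Guaranteed fraction | Reference |
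|---|---|---|
| Linear | $\varepsilon$ | Hajnal (1958); Berlureau (2025) |
| Nonlinear, arbitrary norms, $B\ge2$ | $\Theta(\varepsilon^2/n)$ | classical coupling; Proposition 3.1 |
| Nonlinear, Euclidean norm | $\Theta(\varepsilon/\min\{B,\log n\})$ | Theorems 3.1 and 4.1 |

Section 3 establishes the collapse of features and sensitivities. Section 4 gives matching constructions, and an exact rate for arbitrarily many rank-one blocks.

## 2 Setup and notations

Let $V$ be a set of $n\ge2$ nodes. A feature matrix $X\in\mathbb R^{n\times d}$ has rows $X_u$. Norms are Euclidean unless indicated, and we measure oversmoothing by

$$\operatorname{diam}(X)=\max_{u,v}\|X_u-X_v\|.$$

The *overlap* of a row-stochastic matrix $Q$ is

$$\gamma(Q)=\min_{u\ne v}\sum_z\min(Q_{uz},Q_{vz}).$$

It equals $1$ exactly when $Q$ has rank one. Hajnal's inequality states that $\operatorname{diam}(QX)\le(1-\gamma(Q))\operatorname{diam}(X)$.

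**Definition 2.1** (Lipschitz Markovian-MPNNs). *A* Lipschitz Markovian-MPNN *computes, from $X^{(0)}=X$,*

$$Y^{(k)}=P^{(k)}X^{(k-1)},\qquad X_u^{(k)}=\phi_k\big(Y_u^{(k)}\big),$$

*where $P^{(k)}$ is row-stochastic and $\phi_k:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$ is $s_k$-Lipschitz, with $s_k>0$. The network is* nonexpansive *if every $s_k$ equals $1$.*

This includes the layers $\sigma(PXW)$ for any Lipschitz activation $\sigma$, as well as biases and multilayer updates. The matrices $P^{(k)}$ may depend on the input, as in attention. Hypotheses then refer to the matrices realized in the forward pass.

**Block Notation** A *block* is an interval of layers $i,\dots,j$. Its length is $j-i+1$, and its overlap is that of $P_{j\leftarrow i}=P^{(j)}\cdots P^{(i)}$. Throughout, $0<\varepsilon\le1$. Proofs are given in the appendices.

## 3 Long-range collapse with nonlinear updates

### 3.1 Linear vs nonlinear propagation

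A block of overlap $1$ erases all differences in a linear network. This fails as soon as one update is nonlinear. Place four features at the corners $(\pm1,\pm1)$ of a square, and let $P^{(1)}$ send them to the midpoints of its sides. Let $\phi_1$ take coordinatewise absolute values, and let $P^{(2)}$ average the nodes that held opposite midpoints. Every entry of $P^{(2)}P^{(1)}$ equals $1/4$, yet the outputs are $(1,0)$ and $(0,1)$. Half of the diameter remains.

The standard way to handle Lipschitz updates is to couple two random walks step by step (see Chen et al., 2023). With independent walks, this gives the following baseline.

**Proposition 3.1.** *Suppose that the updates are $1$-Lipschitz for arbitrary norms on the feature spaces, and measure diameters in these norms. A block of overlap at least $\varepsilon$ multiplies the diameter by at most $1-\varepsilon^2/n$. For the norm $\|\cdot\|_\infty$ and $n\ge4$, some block of two layers attains $1-\varepsilon^2/(n-2)$.*

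Any substantial improvement must therefore use the geometry of the feature space.

### 3.2 Oversmoothing

Consider a nonexpansive block with layers $1,\dots,B$. Starting from $Z_B=u$, run a Markov chain backwards through the layers:

$$\mathbb P(Z_{k-1}=b\mid Z_k=a)=P^{(k)}_{ab}.$$

The law of $Z_0$ is row $u$ of $P_{B\leftarrow1}$. Define the fluctuations removed by aggregation, and their total energy, by

$$\xi_k=X^{(k-1)}_{Z_{k-1}}-Y^{(k)}_{Z_k},\qquad \mathcal E_u=\sum_{k=1}^B\mathbb E\|\xi_k\|^2 .$$

Our first lemma shows that this energy is paid for by a loss of diameter.

**Lemma 3.0.1.** *For all nodes $u,v$,*

$$\|X_u^{(B)}-X_v^{(B)}\|^2+\mathcal E_u+\mathcal E_v\le\operatorname{diam}(X)^2 .$$

Our second lemma shows that, when the energy is small, the output at $u$ is close to that of a network without aggregation, evaluated at the random node $Z_0$.

**Lemma 3.0.2.** *Let $\Phi=\phi_B\circ\dots\circ\phi_1$. For every node $u$,*

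$$\mathbb E\,\big\|X_u^{(B)}-\Phi(X_{Z_0})\big\|^2\le\min\{B,\,2\mathrm e\ln n\}\;\mathcal E_u .$$

The proof attaches one martingale to each possible endpoint of the walk. This device comes from work on displacement bounds for reversible chains (Naor et al., 2006; Peyre, 2008), although we need no reversibility. The logarithm comes from Nemirovski's inequality (Dümbgen et al., 2010).

Two nodes with overlapping rows are compared with the same points $\Phi(X_z)$. Their outputs can thus stay far apart only if the energy is large, which leads to our main bound.

**Theorem 3.1** (Convergence of Lipschitz Markovian-MPNNs). *Suppose that the first $l$ layers contain $\alpha$ disjoint blocks, of lengths $B_j$ and overlaps at least $\varepsilon_j$. Then*

$$\operatorname{diam}(X^{(l)})\le\beta_l\operatorname{diam}(X),\qquad \beta_l=s_1\cdots s_l\prod_{j=1}^{\alpha}\left(1+\frac{\varepsilon_j}{2\min\{B_j,\,2\mathrm e\ln n\}}\right)^{-1/2}.$$

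The bound involves neither the widths nor the smallest aggregation weight, and it requires no symmetry or common stationary distribution. For example, suppose that every window of $t$ layers has overlap at least $1/2$. A nonexpansive network then halves its diameter within $O(t\log n)$ layers, where Proposition 3.1 gives $O(tn)$.

### 3.3 Oversquashing

In the linear theory, all output nodes eventually respond to an input node in the same way. This cannot hold pointwise for Lipschitz updates. Take $X=(1,-1)^\top$ and $P^{(k)}=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$, with identity updates except for a final ReLU. At every depth, $\partial X_1^{(l)}/\partial X_1\ge1/2$ while $\partial X_2^{(l)}/\partial X_1=0$. The conclusion does hold after local averaging.

**Corollary 3.1.1.** *Fix $X$, a node $v$ and $\tau>0$. Let $X_v$ vary in the closed ball of radius $\tau$ around its value, with the other rows fixed. Assume that the output is Lipschitz on this ball and that the overlap bounds of Theorem 3.1 hold throughout it. Let $\bar J_{uv}$ be the average of $\partial X_u^{(l)}/\partial X_v$ over the ball. Then, for all nodes $u,w$,*

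$$\|\bar J_{uv}-\bar J_{wv}\|_{\mathrm{op}}\le\sqrt{d_0}\,\Big(1+\frac{\operatorname{diam}(X)}{\tau}\Big)\,\beta_l .$$

These are full Jacobians, including the derivatives of any attention weights.

## 4 Optimal rates

### 4.1 Definition

Consider all nonexpansive networks on $n$ nodes, of any widths, made of $\alpha$ consecutive blocks of length at most $B$ and overlap at least $\varepsilon$. We define

$$\kappa_\alpha(\varepsilon,B,n)=\sup\frac{\operatorname{diam}(\text{output})}{\operatorname{diam}(\text{input})},\qquad \kappa_\alpha(\varepsilon,B)=\sup_n\kappa_\alpha(\varepsilon,B,n),$$

where the first supremum runs over these networks and all nonconstant inputs. If only linear updates were allowed, both quantities would equal $(1-\varepsilon)^\alpha$.

### 4.2 Theoretical results

The contraction per block in Theorem 3.1 has the correct order in all three parameters simultaneously.

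**Theorem 4.1.** *Let $n\ge2$, $B\ge1$ and $H=\min\{B,\log_2n\}$. Then*

$$\frac{\varepsilon}{18H}\le1-\kappa_1(\varepsilon,B,n)\le\frac{7\varepsilon}{H}.$$

In particular, a block whose aggregation product has rank one can preserve all but a fraction $7/\log_2n$ of the diameter.

The rate $(1-\varepsilon)^\alpha$ holds for every number of blocks and does not depend on $n$. Our last theorem gives its nonlinear counterpart.

**Theorem 4.2.** *For all integers $\alpha,B\ge1$,*

$$\Big(1-\varepsilon+\varepsilon\cos^B\frac{\pi}{2B}\Big)^{\alpha}\le\kappa_\alpha(\varepsilon,B)\le\sqrt2\,\cos^{\alpha B}\Big(\frac{\arcsin\sqrt\varepsilon}{B}\Big).$$

*For $\varepsilon=1$ the two rates coincide:*

$$\cos^{\alpha B}\frac{\pi}{2B}\le\kappa_\alpha(1,B)\le\sqrt2\,\cos^{\alpha B}\frac{\pi}{2B}.$$

We draw three consequences.

- **Rate per block.** Since $1-x^2/2\le\cos x\le\mathrm e^{-x^2/2}$ on $[0,\pi/2]$, the worst asymptotic factor per block lies between $1-\pi^2\varepsilon/(8B)$ and $\mathrm e^{-\varepsilon/(2B)}$. It is therefore $1-\Theta(\varepsilon/B)$.
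- **An exact threshold.** For rank-one blocks of length $B$ and $s$-Lipschitz updates, rescaling shows that collapse is guaranteed uniformly in $n$ if and only if $s\cos(\pi/2B)<1$.
- **No bound in terms of $\varepsilon$ and $\alpha$ alone.** For every $\alpha$, we have $\kappa_\alpha(1,B)\to1$ as $B\to\infty$. Any number of rank-one blocks can leave the diameter almost unchanged.

The constructions iterate a high-dimensional version of the folded square of Section 3.1. Each layer opens the angle between groups of features by about $\delta$, while shrinking their norms by only $O(\delta^2)$. The resulting power of a cosine is the one familiar from successive projections in the quantum Zeno effect (Misra and Sudarshan, 1977).

These lower bounds also apply to standard neural updates. Goujon (2026) proves that ReLU networks whose weight matrices have spectral norm at most $1$ approximate every Euclidean $1$-Lipschitz map uniformly on compact sets. With the aggregators fixed, approximation errors at most add up across nonexpansive layers. Restricting the updates to such ReLU networks therefore leaves $\kappa_\alpha$ unchanged.

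## 5 Conclusion

Overlap of the aggregation products forces nonexpansive Markovian-MPNNs to collapse, whatever their updates and widths. Nonlinearity can weaken the contraction of a block by a factor of order $\min\{B,\log n\}$, and by no more. For rank-one blocks and unrestricted graph size, the exact rate is $\cos(\pi/2B)$ per layer.

Our lower bounds are worst-case statements over all stochastic aggregators, and particular graphs or architectures may collapse faster. For linear updates, the bound of Berlureau (2025) remains the sharper one. Two questions stay open. First, the rates in Theorem 4.2 do not coincide when $\varepsilon<1$. Second, our multi-block constructions need $n$ to grow with $\alpha$, so we do not know whether the logarithm is necessary in the exponent when $n$ is fixed and $\alpha\to\infty$.

## Appendix A

For the backward walk of Section 3.2, we write

$$x_k=X^{(k)}_{Z_k},\qquad y_k=Y^{(k)}_{Z_k},\qquad \mathcal F_k=\sigma(Z_B,\dots,Z_k).$$

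Thus $x_k=\phi_k(y_k)$, $x_{k-1}=y_k+\xi_k$ and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. The input is fixed, so the aggregators are deterministic matrices even when they are computed from the features. Primes denote an independent walk started from $v$.

### Proof of Proposition 3.1

The Lipschitz property and Jensen's inequality give

$$\mathbb E\|x_k-x_k'\|\le\mathbb E\|y_k-y_k'\|\le\mathbb E\|x_{k-1}-x_{k-1}'\|.$$

Hence $\|X_u^{(B)}-X_v^{(B)}\|\le\mathbb P(Z_0\ne Z_0')\operatorname{diam}(X)$. With $Q=P_{B\leftarrow1}$, the Cauchy–Schwarz inequality gives

$$\mathbb P(Z_0=Z_0')=\sum_zQ_{uz}Q_{vz}\ge\sum_z\min(Q_{uz},Q_{vz})^2\ge\varepsilon^2/n .$$

For the example, fix $u\ne v$ and let $\omega$ be the uniform distribution on the other $n-2$ nodes. Take the standard basis vectors $X_a=e_a$ as input, so that the diameter is $1$. Let $P^{(1)}$ be the identity with row $u$ replaced by $p=(1-\varepsilon)e_u+\varepsilon\omega$, and put $\phi_1(x)=\|x-p\|_\infty$. The features become $0$ at $u$, $1$ at $v$, and $1-\varepsilon/(n-2)$ elsewhere.

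Let row $v$ of $P^{(2)}$ be $p'=(1-\varepsilon)e_v+\varepsilon\omega$, let its other rows be $e_u$, and let $\phi_2$ be the identity. The rows of $P^{(2)}P^{(1)}$ are $p$ and $p'$, which have overlap $\varepsilon$. The outputs are $0$ and $1-\varepsilon^2/(n-2)$. □

### Proof of Lemma 3.0.1

Conditionally on both walks down to layer $k$, the vectors $\xi_k$ and $\xi_k'$ are independent and centered. Therefore

$$\mathbb E\|x_{k-1}-x_{k-1}'\|^2=\mathbb E\|y_k-y_k'\|^2+\mathbb E\|\xi_k\|^2+\mathbb E\|\xi_k'\|^2 .$$

Use $\|y_k-y_k'\|\ge\|x_k-x_k'\|$, sum over $k$, and bound $\|x_0-x_0'\|$ by $\operatorname{diam}(X)$. □

### Proof of Lemma 3.0.2

For each node $z$, define a deterministic trajectory by $p_{0,z}=X_z$ and $p_{k,z}=\phi_k(p_{k-1,z})$. Let $\eta_{k,z}$ be the unit vector in the direction of $y_k-p_{k-1,z}$, or $0$ if this difference vanishes. It is $\mathcal F_k$-measurable, and

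$$\begin{aligned}\|x_{k-1}-p_{k-1,z}\|&\ge\langle\eta_{k,z},\,y_k+\xi_k-p_{k-1,z}\rangle\\&=\|y_k-p_{k-1,z}\|+\langle\eta_{k,z},\xi_k\rangle\\&\ge\|x_k-p_{k,z}\|+\langle\eta_{k,z},\xi_k\rangle .\end{aligned}$$

Set $D_k=(\langle\eta_{k,z},\xi_k\rangle)_{z\in V}\in\mathbb R^n$ and $N=\sum_kD_k$. Summing over $k$ gives

$$\|X_u^{(B)}-\Phi(X_z)\|\le\|X_{Z_0}-X_z\|-N_z .$$

This holds on every path and for every $z$, so we may take $z=Z_0$:

$$\|X_u^{(B)}-\Phi(X_{Z_0})\|\le\|N\|_\infty .\tag{1}$$

Since $\|D_k\|_\infty\le\|\xi_k\|$, the Cauchy–Schwarz inequality yields $\mathbb E\|N\|_\infty^2\le B\,\mathcal E_u$.

For the logarithmic bound, we use the smoothness inequality behind Nemirovski's inequality (Dümbgen et al., 2010): for $q\ge2$, the function $h=\|\cdot\|_q^2$ on $\mathbb R^n$ satisfies

$$h(a+b)\le h(a)+\langle\nabla h(a),b\rangle+(q-1)h(b).$$

Apply it with $a=\sum_{j>k}D_j$ and $b=D_k$. The vector $a$ is $\mathcal F_k$-measurable and $\mathbb E[D_k\mid\mathcal F_k]=0$, so the middle term has mean zero. Summing over $k$,

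$$\mathbb E\|N\|_\infty^2\le\mathbb E\|N\|_q^2\le(q-1)\sum_k\mathbb E\|D_k\|_q^2\le(q-1)\,n^{2/q}\,\mathcal E_u .$$

Take $q=2\ln n$ if $n\ge3$, and $q=2$ if $n=2$. In both cases $(q-1)n^{2/q}\le2\mathrm e\ln n$, and (1) concludes the proof. □

### Proof of Theorem 3.1

Let $S_k=s_1\cdots s_k$ and $S_0=1$. Replacing $X^{(k)}$ by $X^{(k)}/S_k$ and $\phi_k(x)$ by $\phi_k(S_{k-1}x)/S_k$ reduces the claim to nonexpansive networks. No layer of such a network increases the diameter, so it suffices to treat one block.

Let $Q=P_{B\leftarrow1}$ have overlap at least $\varepsilon$. Fix $u\neq v$, and put $\Delta=\|X_u^{(B)}-X_v^{(B)}\|$ and $\Lambda=\min\{B,2\mathrm e\ln n\}$. For every $z$,

$$\Delta^2\le2\|X_u^{(B)}-\Phi(X_z)\|^2+2\|X_v^{(B)}-\Phi(X_z)\|^2 .$$

Multiply by $\min(Q_{uz},Q_{vz})$ and sum over $z$. Lemmas 3.0.2 and 3.0.1 give

$$\varepsilon\Delta^2\le2\Lambda(\mathcal E_u+\mathcal E_v)\le2\Lambda\big(\operatorname{diam}(X)^2-\Delta^2\big).$$

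Thus $\Delta^2(1+\varepsilon/(2\Lambda))\le\operatorname{diam}(X)^2$. □

### Proof of Corollary 3.1.1

View $G=X_u^{(l)}-X_w^{(l)}$ as a function of the input at $v$. Theorem 3.1 gives $\|G\|\le\beta_l(\operatorname{diam}(X)+\tau)$ on the ball. Let $\zeta$ be uniform on the unit sphere of $\mathbb R^{d_0}$. By the divergence theorem for Lipschitz functions, every unit vector $h$ satisfies

$$(\bar J_{uv}-\bar J_{wv})h=\frac{d_0}{\tau}\,\mathbb E\big[G(X_v+\tau\zeta)\,\langle\zeta,h\rangle\big].$$

The claim follows from $\mathbb E|\langle\zeta,h\rangle|\le d_0^{-1/2}$. □

## Appendix B

We first build the blocks used in both lower bounds on $\kappa_\alpha$. Fix integers $b,K,M\ge2$, put $\delta=\pi/(2b)$, and let $\delta'\in\{0,\delta\}$. In a space with orthonormal basis $e_*,(e_i)_{i\in\mathbb Z_K}$, define

$$a_i(\theta)=\cos\theta\,e_*+\sin\theta\,e_i .$$

For a grid point $x\in\mathbb Z_K^M$, a direction $\mu\in\{1,\dots,M\}$ and an angle $\theta\in\{\delta,2\delta,\dots,(b-1)\delta\}$, set

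$$f_\theta(x,\mu)=\bigotimes_{\nu=1}^Ma_{x_\nu}(\theta_\nu),\qquad \theta_\nu=\begin{cases}\theta-\delta&\text{if }\nu=\mu,\\ \theta+\delta'&\text{otherwise,}\end{cases}\qquad g_\theta(x)=\frac1M\sum_{\mu=1}^Mf_\theta(x,\mu).$$

All the angles $\theta_\nu$ lie in $[0,\pi/2]$. The $f_\theta(x,\mu)$ are therefore unit vectors with nonnegative coordinates.

**Lemma B.1.** *Make either of the following choices:*

*(a) $b\ge3$, $M=2$, $\delta'=\delta$ and $\lambda=\sqrt{\cos2\delta}$;*

*(b) $\delta'=0$, $0<\lambda<\cos\delta$ and $M\ge2/(\cos\delta-\lambda)^2$.*

*Then, for all $\theta$ as above and all $x\ne x'$,*

$$\|g_\theta(x)\|\ge\lambda\qquad\text{and}\qquad\|g_\theta(x)-g_\theta(x')\|\ge\sqrt2\,\lambda\sin\theta .$$

In the next lemma, a *step* applies one $1$-Lipschitz map to all features and then a row-stochastic matrix. The matrices may be rectangular.

**Lemma B.2.** *Make either choice in Lemma B.1, and put $F=MK^{M-1}$ and $r=\lambda^{b-1}\cos\delta$. There is a sequence of $b$ steps that takes $F^{b-1}+K$ orthonormal features to the $K$ features $(1-\varepsilon+\varepsilon r)e_i$, and whose matrix product has overlap $\varepsilon$. If $K=M=2$, every stage has at most $4^b$ nodes.*

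### Proof of Lemma B.1

Write $a_i=a_i(\theta)$ and $\dot a_i=-\sin\theta\,e_*+\cos\theta\,e_i$. These two vectors are orthonormal, and $a_i(\theta\pm\delta)=\cos\delta\,a_i\pm\sin\delta\,\dot a_i$.

(a) Expanding gives

$$g_\theta(i,j)=\cos^2\!\delta\;a_i\otimes a_j-\sin^2\!\delta\;\dot a_i\otimes\dot a_j .$$

Its squared norm is $\cos^4\delta+\sin^4\delta\ge\cos2\delta$. Apart from its coefficient on $e_*\otimes e_*$, it has coefficient $\sin\theta\cos\theta$ on each of $e_i\otimes e_*$ and $e_*\otimes e_j$, coefficient $\sin^2\theta-\sin^2\delta$ on $e_i\otimes e_j$, and no others. For distinct grid points, half the squared distance is thus at least

$$\sin^2\theta\cos^2\theta+(\sin^2\theta-\sin^2\delta)^2=\sin^2\theta\cos2\delta+\sin^4\delta\ge\lambda^2\sin^2\theta .$$

(b) Let $A(x)=\bigotimes_\nu a_{x_\nu}$, and let $A_\mu(x)$ be the same product with $\dot a_{x_\mu}$ in position $\mu$. These $M+1$ vectors are orthonormal, and

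$$g_\theta(x)=\cos\delta\,A(x)-\frac{\sin\delta}{M}\sum_\mu A_\mu(x).$$

Hence $\|g_\theta(x)\|\ge\cos\delta$. For $x\ne x'$, we have $\langle A(x),A(x')\rangle\le\cos^2\theta$. Since $\sin\delta\le\sin\theta$,

$$\|g_\theta(x)-g_\theta(x')\|\ge\sqrt2\cos\delta\sin\theta-\frac{2\sin\delta}{\sqrt M}\ge\sqrt2\Big(\cos\delta-\sqrt{2/M}\Big)\sin\theta\ge\sqrt2\,\lambda\sin\theta .\qquad\square$$

### Proof of Lemma B.2

At stage $t\in\{0,\dots,b-1\}$, the nodes consist of $K$ *anchors* and $F^{b-1-t}$ disjoint *families*. Each family is a union of $K$ nonempty *classes*, indexed by *colors* in $\mathbb Z_K$. At stage $0$, a family is a single node, which forms all $K$ of its classes. At later stages the classes are disjoint. We maintain three properties.

1. Anchor features have norm $1$, and all other features have norm at least $\lambda^t$. Two distinct nodes have orthogonal features unless they belong to the same family.
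2. Within a family, nodes taken from classes of different colors are at distance at least $\sqrt2\,\lambda^t\sin(t\delta)$.
3. Within a family, the average over a class of the rows of the matrix product so far does not depend on the color.

All three hold at stage $0$.

*The map from stage $t$ to stage $t+1$.* Let $t\le b-2$ and $\theta=(t+1)\delta$. Give the grid point $x$ the color $\sum_\nu x_\nu$. The grid has $F$ axis-parallel lines, and each contains exactly one point of every color. Split the families into groups of $F$. In each group, assign the families bijectively to these lines.

Within a group, let $C(x,\mu)$ be the class that has the color of $x$ and lies in the family assigned to the line through $x$ in direction $\mu$. Send every node of $C(x,\mu)$ to $\lambda^tf_\theta(x,\mu)$. At $t=0$ this prescription is consistent, because $a_i(0)=e_*$ for all $i$. Use mutually orthogonal copies of the tensor space for different groups, and send the anchors to further orthonormal vectors.

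No distance increases under this assignment:

- Nodes in one class receive the same image.
- Different classes of one family receive images at distance $\sqrt2\,\lambda^t\sin(t\delta)$, which Property 2 allows.
- Any other two nodes had orthogonal features. Their images have a nonnegative inner product and no larger norms.

By the theorem of Kirszbraun (1934), a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space. We use such an extension.

*The matrix.* Keep the anchors. For each group, create a new family with one node per grid point $x$, and form its classes by color. The row of node $x$ spreads mass $1/M$ uniformly over each $C(x,\mu)$. Its feature is then $\lambda^tg_\theta(x)$, so Lemma B.1 gives Properties 1 and 2.

The grid points of any given color meet every line exactly once. The average row over a new class is therefore the mean of the common class averages of the $F$ old families. This gives Property 3.

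*The last step.* One family remains at stage $b-1$, and $\sin((b-1)\delta)=\cos\delta$. Send anchor $i$ to $e_i$ and class $i$ to $re_i$. The same three checks apply, so this assignment extends to a $1$-Lipschitz map. Let output $i$ put mass $1-\varepsilon$ on anchor $i$ and spread mass $\varepsilon$ uniformly over class $i$. Its feature is $(1-\varepsilon+\varepsilon r)e_i$.

By Property 3, row $i$ of the full product consists of mass $1-\varepsilon$ at anchor $i$, plus $\varepsilon$ times a distribution on the other input nodes that does not depend on $i$. The overlap is thus $\varepsilon$. Finally, if $K=M=2$, then $F=4$ and every stage has at most $4^{b-1}+2\le4^b$ nodes. □

**From steps to layers.** Any sequence of steps gives a network in the sense of Definition 2.1, on any number $n$ of nodes at least as large as its largest stage. Absorb the first map into the input, which cannot increase the input diameter. Attach each other map to the preceding matrix, and take the identity as the last update. Pad each matrix to size $n\times n$ with zero columns and copies of its first row, and pad the input with copies of its first row. Padding changes neither the diameters nor the overlaps.

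### Proof of Theorem 4.1

We have $\min\{B,2\mathrm e\ln n\}\le4H$ and $H\ge1$. By convexity and a check at the endpoints, $(1+x)^{-1/2}\le1-4x/9$ on $[0,1/8]$. Theorem 3.1 therefore gives

$$\kappa_1(\varepsilon,B,n)\le\Big(1+\frac{\varepsilon}{8H}\Big)^{-1/2}\le1-\frac{\varepsilon}{18H}.$$

Conversely, the linear layer with matrix

$$\begin{pmatrix}1&0\\ \varepsilon&1-\varepsilon\end{pmatrix}\tag{2}$$

has overlap $\varepsilon$ and diameter ratio $1-\varepsilon$. After padding, this settles the case $H\le7$.

If $H>7$, put $b=\min\{B,\lfloor\frac12\log_2n\rfloor\}$. Then $4^b\le n$ and $b\ge H/2-1\ge5H/14$, so that $b\ge3$. Apply Lemma B.2 with choice (a) and $K=2$. Using $\cos^2\delta\ge\cos2\delta$ and Bernoulli's inequality,

$$r\ge\cos^{b/2}\frac{\pi}{b}\ge1-\frac{\pi^2}{4b}\ge1-\frac7H .$$

The input diameter is at most $\sqrt2$ and the output diameter is $\sqrt2\,(1-\varepsilon+\varepsilon r)$. Hence $\kappa_1(\varepsilon,B,n)\ge1-7\varepsilon/H$. □

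### Proof of Theorem 4.2

**Lower bound.** For $B=1$, repeat the layer (2). For $B\ge2$, use Lemma B.2 with $b=B$ and choice (b). Put $K_\alpha=2$ and, going backwards, let $K_{j-1}$ be the number of inputs of the block with $K_j$ colors. The outputs of block $j-1$ are then a scalar multiple of an orthonormal family of the size required by block $j$.

Replacing a map $\phi(x)$ by $c\,\phi(x/c)$, with $c>0$, preserves its Lipschitz constant. The blocks can therefore be rescaled and concatenated, which gives

$$\kappa_\alpha(\varepsilon,B)\ge(1-\varepsilon+\varepsilon\lambda^{B-1}\cos\delta)^\alpha .$$

Let $\lambda$ increase to $\cos\delta=\cos(\pi/2B)$.

**Upper bound.** Put $\Theta=\arcsin\sqrt\varepsilon$ and

$$R(X)^2=\max_m\ \frac12\sum_{u,v}m_um_v\|X_u-X_v\|^2,$$

where $m$ ranges over probability distributions on $V$. We have $\frac12\operatorname{diam}(X)\le R(X)\le\frac1{\sqrt2}\operatorname{diam}(X)$. It therefore suffices to show that each block satisfies

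$$R(X^{(B)})\le\cos^B(\Theta/B)\,R(X).\tag{3}$$

By adding identity layers, we may assume that the block has length exactly $B$.

Start the backward walk from a distribution $m$ attaining $R(X^{(B)})$, and use the notation $x_k,y_k$ of Appendix A. For a random vector $x$, let

$$\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2,\qquad\operatorname{Var}_0(x)=\mathbb E\big\|x-\mathbb E[x\mid Z_0]\big\|^2 .$$

Each of these is half the expected squared distance between two copies of $x$. The copies are independent in the first case, and conditionally independent given $Z_0$ in the second. Neither quantity can thus increase under a $1$-Lipschitz map. We may assume that $\operatorname{Var}(x_B)>0$, and then all $x_k$ and $y_k$ have positive variance.

Define $\vartheta(x)\in[0,\pi/2]$ by $\sin^2\vartheta(x)=\operatorname{Var}_0(x)/\operatorname{Var}(x)$. This is the angle in $L^2$ between $x-\mathbb Ex$ and the subspace of functions of $Z_0$. For $j\ge1$, set

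$$\psi(x)=\max\{\Theta-\vartheta(x),0\},\qquad U_j(x)=\sqrt{\operatorname{Var}(x)}\;\cos^j\frac{\psi(x)}{j}.$$

*Updates.* At fixed $\operatorname{Var}$, the quantity $U_j$ is nondecreasing in $\operatorname{Var}_0$. At fixed $\operatorname{Var}_0>0$, it is proportional to $\cos^j(\psi/j)/\sin\vartheta$. The logarithmic derivative of this expression in $\vartheta$ is $\tan(\psi/j)-\cot\vartheta$, which is nonpositive because $\psi/j\le\pi/2-\vartheta$. As $\vartheta$ decreases with $\operatorname{Var}$, it follows that $U_j$ is nondecreasing in $\operatorname{Var}$. This is also clear when $\operatorname{Var}_0=0$. Lowering first $\operatorname{Var}_0$ and then $\operatorname{Var}$, we obtain

$$U_j(x_k)\le U_j(y_k).\tag{4}$$

*Aggregations.* The vector $y_k=\mathbb E[x_{k-1}\mid Z_k]$ is an orthogonal projection of $x_{k-1}$ in $L^2$. Let $\delta_k\in[0,\pi/2)$ be the angle between their centered versions. The projection formula and the triangle inequality for angles give

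$$\sqrt{\operatorname{Var}(y_k)}=\cos\delta_k\sqrt{\operatorname{Var}(x_{k-1})},\qquad\psi(x_{k-1})\le\psi(y_k)+\delta_k .\tag{5}$$

Since the cosine is log-concave and decreasing on $[0,\pi/2]$,

$$\cos\delta_k\,\cos^j\frac{\psi(y_k)}{j}\le\cos^{j+1}\frac{\delta_k+\psi(y_k)}{j+1}\le\cos^{j+1}\frac{\psi(x_{k-1})}{j+1}.$$

Hence $U_j(y_k)\le U_{j+1}(x_{k-1})$. Combine this with (4) for $k=1,\dots,B-1$ and $j=B-k$. As $\vartheta(x_0)=0$, we get

$$U_1(x_{B-1})\le U_B(x_0)\le\cos^B(\Theta/B)\,R(X).\tag{6}$$

*Overlap.* We claim that $\psi(y_B)=0$. This is the classical comparison between maximal correlation and overlap, whose proof we recall. On $L^2(m)$, consider the self-adjoint operator

$$Tf(u)=\mathbb E\big[\,\mathbb E[f(Z_B)\mid Z_0]\;\big|\;Z_B=u\big].$$

It preserves the subspace of centered functions. The inner expectation does not increase the oscillation $\max f-\min f$. By Hajnal's inequality, the outer one multiplies it by at most $1-\varepsilon$. Every eigenvalue of $T$ on centered functions is thus at most $1-\varepsilon$, and for centered $f$,

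$$\operatorname{Var}\big(\mathbb E[f(Z_B)\mid Z_0]\big)=\langle f,Tf\rangle_m\le(1-\varepsilon)\operatorname{Var}\big(f(Z_B)\big).$$

Applied to the centered coordinates of $y_B$, this gives $\operatorname{Var}_0(y_B)\ge\varepsilon\operatorname{Var}(y_B)$, which is the claim.

By (5), we now have $\delta_B\ge\psi(x_{B-1})$. Consequently

$$R(X^{(B)})=\sqrt{\operatorname{Var}(x_B)}\le\sqrt{\operatorname{Var}(y_B)}\le U_1(x_{B-1}).$$

Together with (6), this proves (3). □
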